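# Lower Bounds on the Number of Outer Iterations in Variable-step Hierarchical Basis Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The block-diagonal hierarchical basis preconditioner is considered for the Poisson equation on the unit square. The coarse system, of mesh size $h$, is solved by conjugate gradients up to a fixed relative residual $\varepsilon\in(0,1)$. For two levels and exact solves with the fine block, a damped stationary iteration halves the energy error in $O(\log(1/h))$ steps. With the same preconditioner, the energy-minimizing generalized (flexible) conjugate gradient method is shown to need at least $c(\varepsilon)h^{-1/2}$ steps for suitable initial errors. This holds for every $\varepsilon$ and every positive number of retained search directions. In the same setting, a lower bound of order $\log(1/h)/\log(2/\varepsilon)$ holds for all outer methods based on linear combinations of preconditioned vectors. For the element-by-element version, with a fixed number of levels and a multicolour element numbering, a lower bound of order $\log\log(1/h)$ is proved.

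**Keywords:** variable-step preconditioners, flexible conjugate gradient method, hierarchical basis, lower bounds.

## 1 Introduction

When the coarsest problem of a multilevel method is too large to be factorized, it is usually solved by an inner iteration, stopped once the Euclidean residual has decreased by a factor $\varepsilon$. The preconditioner is then nonlinear, and it is combined with an outer method that allows variable steps [2]. Axelsson and Larin [1] proposed an element-by-element method of this kind, based on the hierarchical basis [15]. They concluded that its rate of convergence depends on the inner tolerances and the number of levels, but not on the number of nodes. For two levels they gave the factor

$$\varrho=\frac{\gamma+\varepsilon}{1+\gamma\varepsilon},\tag{1.1}$$

where $\gamma$ is the constant in the strengthened Cauchy–Bunyakowski–Schwarz inequality.

The upper bounds of Golub and Ye [4], Notay [11] and Xu [14] measure the inner error in a norm induced by the inner matrix. Passing to the Euclidean residual costs the square root of its condition number; see Vacek, Carson and Soodhalter [13] for coarsest-level solves. These bounds do not show whether anything is really lost.

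The closest lower bounds known to us are the following. Knyazev and Lashuk [8] chose preconditioners adversarially so that the flexible conjugate gradient method converges only at the geometric rate of steepest descent. In their tests with inner conjugate gradients, the two outer methods performed alike. Güttel and Nyman [5] found the sharp bound for flexible GMRES and attained it with inner GMRES on a specially constructed matrix. They also showed that stagnation is possible for tolerances above $1/2$. In [6] they proved geometric convergence for small tolerances under a field-of-values condition.

Here the matrix is that of the Poisson model problem, the inner solver is the ordinary conjugate gradient (CG) method, and $\varepsilon$ may be arbitrarily small. Only the initial error is chosen. For two levels with exact fine-block solves we prove three results.

1. The factor (1.1) is valid for a damped iteration *without* acceleration, up to a prefactor $h^{-1}$ (Theorem 1).
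2. With energy-minimizing conjugate gradient acceleration, halving the error can take $c(\varepsilon)h^{-1/2}$ outer steps (Theorem 2). Thus acceleration raises the worst-case count from logarithmic to polynomial in $1/h$. This is the main result.
3. Every span method, as defined in Section 3, needs at least $c\log(1/h)/\log(2/\varepsilon)$ steps in the worst case (Theorem 3).

We also show that the full method of [1], with a multicolour element numbering, has no iteration bound independent of $h$ (Theorem 4).

Sections 2 and 3 describe the problem and the iterations. Section 4 reduces the two-level matrix to blocks of order two. The example is constructed in Section 5, and the two-level lower bounds are derived in Section 6. Section 7 treats the element-by-element method.

## 2 The problem formulation

Consider the Poisson equation on $(0,1)^2$ with Dirichlet boundary conditions, discretized by piecewise linear elements. The coarse mesh consists of squares of side $h=1/m$, cut by parallel diagonals. Until Section 7 it is refined uniformly once. In the hierarchical basis the system is

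$$Au=f,\qquad A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad D=\begin{bmatrix}A_{11}&0\\0&A_{22}\end{bmatrix}.$$

The first block belongs to the new nodes, and $A_{22}$ is the coarse five-point matrix with diagonal entries $4$.

We write $e^{(t)}=u-u^{(t)}$ and $r^{(t)}=Ae^{(t)}$, and $\|\cdot\|$ is the Euclidean norm. Arithmetic is exact. The letters $c,C$ denote positive constants independent of $h$.

## 3 The outer and inner iterations

The variable-step preconditioner is

$$M[v]=(A_{11}^{-1}v_1,\ z_2),\tag{3.1}$$

where $z_2$ is the first CG iterate for $A_{22}z_2=v_2$, started from zero, with $\|v_2-A_{22}z_2\|\le\varepsilon\|v_2\|$. Both blocks act as polynomials in the corresponding diagonal blocks of $A$. Hence (3.1) satisfies the hypotheses (7.1), (7.2) of the convergence analysis in [1].

A *span method* starts from $\mathcal R_0=\operatorname{span}\{r^{(0)}\}$. At step $t$ it picks $v^{(t)}\in\mathcal R_t$ and sets

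$$z^{(t)}=M[v^{(t)}],\qquad \mathcal R_{t+1}=\mathcal R_t+\operatorname{span}\{Az^{(t)},Dz^{(t)}\}.$$

It then picks $u^{(t+1)}\in u^{(0)}+\operatorname{span}\{z^{(0)},\dots,z^{(t)}\}$. This class contains stationary iterations, steepest descent and flexible GMRES.

The *energy-minimizing GCG-VS method*, or flexible CG [8, 11], takes $v^{(t)}=r^{(t)}$ and minimizes $\|e^{(t+1)}\|_A$ over $u^{(t)}+W_t$. Here $W_t$ is any subspace of $\operatorname{span}\{z^{(0)},\dots,z^{(t)}\}$ that contains $z^{(t)}$ and, for $t\ge1$, also $u^{(t)}-u^{(t-1)}$. Full orthogonalization and every truncation that keeps the last direction are included.

**Remark 1.** The algorithm displayed in [1, Section 3] minimizes the Euclidean residual, whereas the estimate (3.1) of that paper is the one for energy minimization. Theorem 2 concerns energy minimization. Theorems 3 and 4 cover both forms.

We use three classical facts about CG [7]. Let $\mu$ be the spectral measure of the initial residual, with more than $j$ points in its support.

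- The $j$th residual polynomial $Q_j$ is the orthogonal polynomial of degree $j$ for $\mu$, normalized by $Q_j(0)=1$.
- The numbers $R_j=\min\{\int F^2d\mu:\deg F\le j,\ F(0)=1\}$ satisfy
$$\frac1{R_j}=\sum_{i=0}^j\frac1{\int Q_i^2\,d\mu}.\tag{3.2}$$
In particular, one of the residuals up to step $j$ has squared norm at most $(j+1)R_j$.
- The decrease of the squared energy error in $j$ steps equals the $j$-point Gauss rule of $\mu$ applied to $1/\lambda$.

## 4 The two-level hierarchical basis matrix

Let $\phi_\theta$, with $\theta=(\pi j_1h,\pi j_2h)$ and $1\le j_1,j_2<m$, be the orthonormal sine eigenvectors of $A_{22}$. The eigenvalues are $\lambda=\lambda_1+\lambda_2\in[8h^2,8]$, where $\lambda_i=4\sin^2(\theta_i/2)$.

**Lemma 1.** *We have $A_{21}A_{11}^{-1}A_{12}\phi_\theta=\lambda g^2\phi_\theta$, where*

$$g^2=\frac{\lambda}{8+\lambda}\left(1-\frac{(\lambda_1-\lambda_2)^2}{4\lambda^2}\right),\qquad 0<g<\gamma:=1/\sqrt2.\tag{4.1}$$

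**Proof.** The Schur complement $S=A_{22}-A_{21}A_{11}^{-1}A_{12}$ is the same in the nodal and hierarchical bases. Thus $S^{-1}$ is the coarse block of the inverse of the fine five-point matrix.

Put $c_i=\cos(\theta_i/2)$. The extension of $\phi_\theta$ by zero is a sum of four fine-grid sine vectors, with eigenvalues $4\pm2c_1\pm2c_2$. Each of them restricts to $\phi_\theta/4$. Hence $\phi_\theta$ is an eigenvector of $S^{-1}$ with eigenvalue

$$\frac14\sum_{\pm,\pm}\frac1{4\pm2c_1\pm2c_2}=\frac{8+\lambda}{8\lambda+(\lambda_1-\lambda_2)^2/4}.$$

This gives (4.1). ∎

The vectors $(A_{11}^{-1}A_{12}\phi_\theta/(g\sqrt\lambda),\,0)$ and $(0,\,\phi_\theta/\sqrt\lambda)$ are therefore $D$-orthonormal. Complete them to a $D$-orthonormal basis. The added vectors have the form $(\psi,0)$ with $A_{21}\psi=0$, so $A=D$ on them.

The *coordinates* of an error or correction are its coefficients in this basis. The coordinates of a residual $r$ are those of $D^{-1}r$. If $r$ has coordinates $(\sigma_1,\sigma_2)$ in the plane of $\theta$, its coarse part contains the term $\sqrt\lambda\,\sigma_2\phi_\theta$. On this plane $A$ and $M=\operatorname{diag}(A_{11}^{-1},p(A_{22}))$ act as

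$$\hat A=\begin{bmatrix}1&g\\g&1\end{bmatrix},\qquad \hat M=\begin{bmatrix}1&0\\0&y\end{bmatrix},\qquad y=\lambda p(\lambda).\tag{4.2}$$

**Theorem 1.** *For the preconditioner (3.1) with any $\varepsilon\in(0,1)$, the iteration $u^{(t+1)}=u^{(t)}+(1+\gamma\varepsilon)^{-1}M[r^{(t)}]$ satisfies*

$$\|e^{(t)}\|_A\le h^{-1}\varrho^{\,t}\,\|e^{(0)}\|_A .$$

**Proof.** Let $\langle\cdot,\cdot\rangle$ be the inner product of coordinates with weight $\lambda$ on the plane of $\theta$ and weight $8$ on the added vectors. Then $\hat A$ is self-adjoint, with spectrum in $[1-\gamma,1+\gamma]$.

If $r$ has coordinates $\sigma$, the stopping test shows that $M[r]$ has coordinates $\sigma-d$ with $\langle d,d\rangle\le\varepsilon^2\langle\sigma,\sigma\rangle$. A Householder reflection, as in [8, Lemma 2.3], gives a self-adjoint $T$ with spectrum in $[1-\varepsilon,1+\varepsilon]$ and $T\sigma=\sigma-d$.

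The operator $\hat AT$ is self-adjoint for $\langle\hat A^{-1}\cdot,\cdot\rangle$, with spectrum in $[(1-\gamma)(1-\varepsilon),(1+\gamma)(1+\varepsilon)]$. Each step therefore multiplies $\langle\hat A^{-1}\sigma,\sigma\rangle$ by at most $\varrho^2$. This quantity lies between $8h^2\|e\|_A^2$ and $8\|e\|_A^2$. ∎

## 5 Construction of the example

We seek an initial residual for which the inner iteration produces the same polynomial at every outer step. The outer method then has a fixed polynomial preconditioner, whose degree does not depend on $h$. In this section the construction is carried out for a continuum of frequencies.

### 5.1 Preliminaries

**Lemma 2.** *Let $p_t$ be the orthonormal polynomials of a probability measure $\omega$ with infinite support in $[0,3]$. For every $t$ and every set $E$ of Lebesgue measure $|E|\le1$,*

$$\int_Ep_t(\eta)^2\,d\eta\ge|E|^3/288 .$$

**Proof.** The case $t=0$ is clear. Otherwise let $\eta_j,w_j$ be the nodes and weights of the $t$-point Gauss rule. Then $1/p_t'(\eta_j)=a_tw_jp_{t-1}(\eta_j)$, where $a_t=\int(\eta-\tfrac32)p_tp_{t-1}\,d\omega\le\frac32$. By the Cauchy–Schwarz inequality, $\sum_j|p_t'(\eta_j)|^{-1}\le\frac32$.

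Boole's identity [9] states that, for $m_j>0$, the set where $|\sum m_j/(\eta-\eta_j)|>L$ has measure $2\sum m_j/L$. Apply it separately to the positive and negative terms in the partial fraction expansion of $1/p_t$. It follows that $\{|p_t|<v\}$ has measure at most $6v$. Now take $v=|E|/12$. ∎

The next lemma will transfer the construction to the mesh. It combines a Bernstein–Walsh estimate with the duality argument familiar from positive quadrature at scattered points [10].

**Lemma 3.** *Let $\xi(x)$ be a real algebraic function, analytic near a compact interval $I$. Let $\mu$ have a density between two positive constants with respect to the arcsine measure of $I$. There is $c>0$ with the following property. If $n\ge1$ and a finite set $Z\subset I$ comes within $c/n^2$ of every point of $I$, then there are weights $\nu_z\ge0$ such that*

$$\sum_{z\in Z}\nu_zF(z,\xi(z))=\int F(x,\xi(x))\,d\mu$$

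*for all real polynomials $F$ of total degree at most $n$.*

**Proof.** The functions $x$ and $\xi$ are meromorphic on a compact Riemann surface, in which $I$ lifts to an arc $\Gamma$. The function $F(x,\xi)$ has poles only at finitely many fixed points off $\Gamma$, of order at most $Cn$. Let $\mathcal G$ be the sum of the Green functions of the complement of $\Gamma$ with these poles. The maximum principle for $\log|F|-Cn\mathcal G$ gives $|F|\le C^n\max_\Gamma|F|$ in a fixed neighbourhood of $\Gamma$.

Parametrize $I$ by $x=x_0+x_1\cos\vartheta$, and put $\Phi(\vartheta)=F(x,\xi(x))$. Then $\Phi$ is analytic in a fixed strip and bounded there by $C^n\|\Phi\|_\infty$. For a sufficiently large constant integer $K$, its Fourier sum $T$ of order $Kn$ therefore satisfies

$$\|\Phi-T\|_\infty+\|\Phi'-T'\|_\infty\le\Delta:=\|\Phi\|_\infty/(2Kn+2).$$

Let $\|\cdot\|_1$ denote the mean modulus over a period. Since $\|T\|_\infty\le(2Kn+1)\|\Phi\|_1$, we have $\Delta\le\|\Phi\|_1$. Bernstein's inequality $\|T'\|_1\le Kn\|T\|_1$ now gives $\|\Phi'\|_1\le(2Kn+1)\|\Phi\|_1$.

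Suppose that $\Phi\ge0$ at the nodes. Every $\vartheta$ is within $C\sqrt c/n$ of a node, so the negative part of $\Phi$ satisfies

$$\|\Phi_-\|_1\le C\sqrt c\,n^{-1}\|\Phi'\|_1\le C\sqrt c\,\|\Phi\|_1 .$$

For small $c$ it follows that $\int\Phi\,d\mu=\int|\Phi|\,d\mu-2\int\Phi_-\,d\mu\ge0$. Farkas' lemma yields the weights. ∎

### 5.2 The inner polynomial

Fix $\varepsilon\in(0,1)$ and put

$$\delta=\varepsilon/50,\qquad a=\delta/2,\qquad H=5760/(\varepsilon^2\delta^3).$$

Fix an integer $k\ge1+2H(1+H)$. For a large parameter $\Lambda$ define

$$\zeta_i=\Lambda^{i-1},\qquad Q(\xi)=\prod_{i=1}^k(1-\xi/\zeta_i),\qquad P(\xi)=\frac{1-Q(\xi)}{\xi}.$$

As $\Lambda\to\infty$, we have $Q\to1-\xi$ and $P\to1$ on compact sets. For $i\ge2$ we have $Q(\zeta_iv)=L_i\,(v^{i-1}(1-v)+o(1))$ on compact sets, with $|L_i|\to\infty$. Hence, for large $\Lambda$ and $|x|\le2$, the equation $Q(\xi)=-x$ has $k$ simple real roots $\xi_i(x)$. Uniformly in $x$,

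$$\xi_1(x)\to1+x,\qquad \xi_i(x)/\zeta_i\to1\quad(i\ge2).\tag{5.1}$$

Let $\beta(s)=H$ for $s\le\delta$ and $\beta(s)=1$ for $s>\delta$. Put

$$\rho_i(s)=\frac{\beta(s)}{k-1}\quad(i\ge2),\qquad \rho_1(s)=1-\sum_{i\ge2}\frac{\rho_i(s)}{\zeta_i},\qquad V(s)=\sum_i\rho_i(s).$$

The function $V$ has a constant value $V_0$ for $s>\delta$ and a larger constant value for $s\le\delta$. The large value $H$ will place most of the Euclidean residual where $|Q|$ is small.

We put weights on the roots $\xi_i(x)$ by a residue formula of the kind used for polynomial mappings [3]. For $x=\pm s$, $a\le s\le3/2$, let

$$U(\xi)=Q(\xi)\sum_j\frac{\rho_j(s)}{\xi-\zeta_j},\qquad n_i(x)=\frac{U(\xi_i)}{Q'(\xi_i)}=\frac{\sum_j\rho_j(s)/(\xi_i-\zeta_j)}{\sum_j1/(\xi_i-\zeta_j)} ,$$

where $\xi_i=\xi_i(x)$. By (5.1), the terms with $j=i$ dominate. Thus $n_i(\pm s)\to\rho_i(s)$ uniformly, and the weights are bounded below by a positive constant for large $\Lambda$.

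For every polynomial $F$ of degree less than $k$,

$$\sum_in_i(\pm s)F(\xi_i(\pm s))=\sum_i\rho_i(s)F(\zeta_i).\tag{5.2}$$

Indeed, the two sides are the sums of the residues of $UF/(Q+x)$ and $UF/Q$, and these functions differ by $O(\xi^{-2})$ at infinity. The common value is $V(s)$ for $F=1$, and it is $1$ for $F=P$.

### 5.3 The coupling with the fine level

For a small parameter $\tau>0$ consider the fixed preconditioner

$$M=\operatorname{diag}\big(A_{11}^{-1},\ \tau^{-1}P(A_{22}/\tau)\big).\tag{5.3}$$

With $\xi=\lambda/\tau$, we have $y=1-Q(\xi)=\xi P(\xi)$ in (4.2). For $x\ne0$, the number $\eta=1+x$ is an eigenvalue of $\hat A\hat M$ when

$$x\,(x+Q(\xi))=y\,g^2.\tag{5.4}$$

The eigenvector has $\sigma_1=gy\sigma_2/x$. Normalize it by $\xi\sigma_2^2=\nu$. Its coarse part then has squared Euclidean norm $\tau\nu$, and

$$(r,Mr)=\sigma_1^2+y\sigma_2^2=\nu\,w,\qquad w=w(x,\xi):=P(\xi)\,\frac{2x+Q(\xi)}{x}.\tag{5.5}$$

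We use the two families of frequencies $\theta=(\vartheta,\alpha\vartheta)$, $\alpha=1,2$. By (4.1), $g^2=\lambda K_\alpha(\lambda)$ along them, where $K_\alpha$ is algebraic and analytic near zero. For $\alpha=2$ this follows from $\lambda_2=\lambda_1(4-\lambda_1)$. The values at zero are

$$K_1(0)=\frac18,\qquad K_2(0)=\frac{91}{800}.$$

They lie at distance $9/1600$ on either side of $\kappa=191/1600$. The fact that they differ will allow us to compensate for the coupling between the levels.

Keep $\Lambda$ fixed. For small $\tau$ and $a/2\le|x|\le2$, the implicit function theorem gives analytic solutions $\xi_{i\alpha}(x)$ of (5.4) along family $\alpha$. They tend to $\xi_i(x)$ in $C^1$ as $\tau\to0$, so they are monotone on each of the two intervals. They are algebraic by (5.4). Put

$$\chi=4\kappa V_0,\qquad b=1+\tau\chi\le3/2,$$

and restrict $x$ to the two intervals given by $\eta=1+x=b\pm s$, $a\le s\le b$.

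This produces $4k$ arcs. Within each family their $\xi$-ranges are disjoint. Equation (5.4) can be written as $y(x+g^2)=x(1+x)$. Hence $y>0$ on the arcs, except that $y=0$ at $x=-1$. Since $y=\xi P(\xi)$ and $P>0$ near the range of $\xi_1$, we also have $\xi>0$ whenever $x>-1$.

For each $s\in[a,b]$ we seek weights $\nu=\nu^\pm_{i\alpha}(s)$ at the $4k$ points $x=b-1\pm s$, $\xi=\xi_{i\alpha}(x)$, such that

$$\sum\nu\,Q(\xi)\,\xi^j=0\quad(0\le j<k),\qquad \sum\nu\,w=2,\qquad \sum\nu\,\frac{y^2K_\alpha(\tau\xi)}{x}=\chi .\tag{5.6}$$

**Lemma 4.** *For large $\Lambda$ and sufficiently small $\tau$, the system (5.6) has a solution which is piecewise continuous in $s$ and lies between two positive constants. It satisfies $\sum_\alpha\nu^\pm_{i\alpha}(s)-n_i(\pm s)\to0$ uniformly as $\tau\to0$. Moreover,*

$$\sum_{i,\alpha}\nu^+_{i\alpha}w=\sum_{i,\alpha}\nu^-_{i\alpha}w=1.\tag{5.7}$$

**Proof.** First let $\tau=0$ and $a\le s\le3/2$. Then $Q=-x$, $y=1+x$ and $w=P$. Put

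$$d=\frac{2\kappa s}{1+s^2}\left(1-\frac{V_0}{V(s)}\right).$$

This vanishes for $s>\delta$, and otherwise $0\le d\le2\kappa\delta<8/1600$. We can therefore split each $n_i(\pm s)$ between the two families so that the weighted mean of $K_\alpha(0)$ is $\kappa\mp d$. The proportions are bounded away from zero.

The first $k+1$ equations of (5.6) follow from (5.2). The left side of the last one equals

$$V\,\frac{(\kappa-d)(1+s)^2-(\kappa+d)(1-s)^2}{s}=4\kappa V_0=\chi .$$

The $k+2$ rows of this system are independent. The first $k$ are independent by the Vandermonde determinant. The solution just found is annihilated by those rows but not by the next one. Finally, moving weight from $\nu^+_{11}$ to $\nu^+_{12}$ changes only the last equation.

The coefficient matrix is continuous in $(s,\tau)$, so it has a uniformly bounded pseudoinverse for small $\tau$. Project the solution for $\tau=0$ orthogonally onto the solution set for $\tau>0$. The change tends to zero uniformly, which proves everything except (5.7).

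By (5.4) and (5.5),

$$xw+PQ=2P\,(x+Q)=2\tau y^2K_\alpha(\tau\xi)/x .$$

Since $\deg P<k$, the system (5.6) gives $\sum\nu xw=2\tau\chi$. Let $w^+$ and $w^-$ denote the two sums in (5.7). As $x=\tau\chi\pm s$ and $w^++w^-=2$, we also have $\sum\nu xw=2\tau\chi+s(w^+-w^-)$. Hence $w^+=w^-=1$. ∎

### 5.4 The inner stopping test

Let $\omega$ be the distribution of $\eta=b\pm s$, where both signs have probability $1/2$ and $s^2$ has the arcsine distribution on $[a^2,b^2]$. Let $p_t$ be its orthonormal polynomials.

The density of $\omega$ on its support is at least $1/(\pi b)>1/5$. Lemma 2, applied to $E=\{a\le|\eta-b|\le\delta\}$, gives $\int_Ep_t^2\,d\omega\ge\delta^3/1440$. Therefore, for all $t$,

$$4/\varepsilon^2\le\beta_t:=\int\beta(s)\,p_t^2\,d\omega\le H.\tag{5.8}$$

Define a measure $\mu$ on the disjoint union of the arcs by giving each arc the measure $\nu^\pm_{i\alpha}(s)\,d\omega(\eta)$. By (5.7), for every polynomial $F$,

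$$\int F(\eta)\,w\,d\mu=\int F\,d\omega .\tag{5.9}$$

Let $\mu_t$ be the image of $p_t(\eta)^2\,d\mu$ under $(x,\xi)\mapsto\xi$.

**Lemma 5.** *The parameters $\Lambda$ and $\tau$ can be chosen, depending only on $\varepsilon$, so that for every $t\ge0$ the residual polynomials $Q_j$ of $\mu_t$ satisfy $Q_k=Q$ and*

$$\int Q_j^2\,d\mu_t\ge\int d\mu_t\quad(0\le j<k),\qquad \int Q^2\,d\mu_t<\varepsilon^2\int d\mu_t .$$

**Proof.** Both $\omega$ and $p_t^2$ are symmetric about $b$. The first $k$ equations of (5.6) thus give $\int Q\,\xi^j\,d\mu_t=0$ for $j<k$. Hence $Q_k=Q$.

In the rest of the proof, $o(1)$ refers to $\Lambda\to\infty$, with $\tau$ taken sufficiently small for each $\Lambda$. All estimates are uniform in $t$, because $p_t^2\,d\omega$ is a probability measure.

The measure $\mu_t$ is supported in the intervals $I_1=[0,3]$ and $I_i=[\zeta_i/2,2\zeta_i]$, $i\ge2$, and

$$\mu_t(I_1)=1+o(1),\qquad \mu_t(I_i)=\frac{\beta_t}{k-1}+o(1).$$

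On the arcs, $|Q|=s+o(1)\le2$. We claim that the numbers $R_j$ of $\mu_t$ satisfy

$$R_j=1+(k-1-j)\frac{\beta_t}{k-1}+o(1),\qquad 0\le j<k.\tag{5.10}$$

For the upper bound take $F=\prod_{i>k-j}(1-\xi/\zeta_i)$. It equals $1+o(1)$ on $I_1,\dots,I_{k-j}$. On the rest of the support, $|F|\le|Q|/(\Lambda/2-1)=o(1)$.

For the lower bound let $F$ be the minimizer. Since $\int F^2d\mu_t\le R_0$, each $I_i$ contains a point $\bar\xi_i$ with $|F(\bar\xi_i)|\le C(\varepsilon)$. Interpolate $F$ at $0$ and at the $j$ points $\bar\xi_i$, $i>k-j$. On $[0,3\zeta_{k-j}]$, the Lagrange polynomial of the node $0$ is $1+O(1/\Lambda)$. That of the node $\bar\xi_i$ is

$$\frac{\xi}{\bar\xi_i}\prod_{i'\ne i}\frac{\xi-\bar\xi_{i'}}{\bar\xi_i-\bar\xi_{i'}}=O(1/\Lambda).$$

Thus $F=1+o(1)$ on $I_1,\dots,I_{k-j}$, and (5.10) follows.

For $1\le j<k$, the relations (3.2), (5.8) and (5.10) give

$$\frac1{\int Q_j^2\,d\mu_t}=\frac1{R_j}-\frac1{R_{j-1}}\le\frac H{k-1}+o(1)\le\frac1{2(1+H)}+o(1)<\frac1{R_0}.$$

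Finally, by (5.8),

$$\int Q^2d\mu_t=\int s^2(1+\beta(s))\,p_t^2\,d\omega+o(1)\le2+\delta^2\beta_t+o(1)\le\tfrac34\varepsilon^2\beta_t+o(1)<\varepsilon^2R_0 .\qquad∎$$

## 6 The rate of convergence

### 6.1 The energy-minimizing GCG-VS method

**Theorem 2.** *Consider the two-level Poisson problem with the preconditioner (3.1). For every $\varepsilon\in(0,1)$ there are $c,h_0>0$ and an integer $k$ with the following property. For each $h\le h_0$ there are an even integer $N\ge ch^{-1/2}$ and a nonzero initial error such that every energy-minimizing GCG-VS method of Section 3 satisfies*

$$\|e^{(t)}\|_A^2\ge\Big(1-\frac tN\Big)\|e^{(0)}\|_A^2,\qquad t=0,2,4,\dots,N .$$

*Each of the first $N$ inner solves stops after exactly $k$ steps.*

**Proof.** Fix $\Lambda$ and $\tau$ as in Lemma 5.

*The initial residual.* The mesh frequencies $(\pi jh,\alpha\pi jh)$ give nodes with $x>-1$ on every arc. Their $x$-values come within $Ch$ of every point of the corresponding interval. No frequency occurs on two arcs.

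On each arc apply Lemma 3 to the measure $\mu/|x|$, with $n=2N+2k+1$, and multiply the resulting weights by $|x|$. For small $h$ this is possible with an even $N\ge ch^{-1/2}$. We obtain weights $\nu_\theta\ge0$ which reproduce $\int F(x,\xi)\,x^{-1}d\mu$ whenever $\deg F\le n$. In particular, they are exact for

$$\eta^jw\quad(j\le2N)\qquad\text{and}\qquad p_t(\eta)^2\xi^j\quad(t\le N,\ j\le2k).\tag{6.1}$$

Let $r^{(0)}$ be the sum of the corresponding eigenvectors of $AM$, normalized by $\xi\sigma_2^2=\nu_\theta$.

*The iteration with a fixed preconditioner.* The matrix $M$ of (5.3) is positive definite on the planes involved, because $y>0$ there. Run ordinary CG with the preconditioner $M$. By (5.5), its spectral measure is $\sum_\theta\nu_\theta w_\theta\delta_{\eta_\theta}$. By (5.9) and (6.1), this measure has the same moments as $\omega$ up to order $2N$. Hence

$$r^{(t)}=p_t(AM)\,r^{(0)}/p_t(0),\qquad t\le N .$$

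The coarse part of $r^{(t)}$ has, with respect to $A_{22}/\tau$, the spectral measure

$$\tau\,p_t(0)^{-2}\sum_\theta\nu_\theta\,p_t(\eta_\theta)^2\,\delta_{\xi_\theta}.$$

By (6.1), its moments up to order $2k$ are proportional to those of $\mu_t$. These moments determine the first $k$ residual polynomials and relative residual norms of CG. By Lemma 5, the inner iteration stops at step $k$ with the residual polynomial $Q$. That is,

$$M[r^{(t)}]=Mr^{(t)},\qquad t\le N .\tag{6.2}$$

*The variable-step iteration.* The CG iterate $u^{(t+1)}$ minimizes the energy error over $u^{(0)}+\operatorname{span}\{Mr^{(0)},\dots,Mr^{(t)}\}$. It also differs from $u^{(t)}$ by a combination of $Mr^{(t)}$ and, for $t\ge1$, of $u^{(t)}-u^{(t-1)}$. By (6.2) and induction, the GCG-VS method produces the same iterates for every admissible choice of the spaces $W_t$.

*The error.* Let $t=2j\ge2$. The $t$-point Gauss rule of $\omega$ has equal weights and the nodes $b\pm s_i$, where $s_1^2,\dots,s_j^2$ are the Chebyshev nodes of $[a^2,b^2]$. Indeed, this rule is exact for odd powers of $\eta-b$ by symmetry, and for even powers up to $4j-2$ by Gauss–Chebyshev quadrature. With the Chebyshev polynomial $T_j$ we obtain, for $t\le N$,

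$$\|e^{(0)}\|_A^2-\|e^{(t)}\|_A^2=\frac1j\sum_{i=1}^j\frac b{b^2-s_i^2}=\frac{2b}{j\,(b^2-a^2)}\,\frac{T_j'(1)}{T_j(1)}=\frac{tb}{b^2-a^2}.$$

The decrease is linear in $t$, and at $t=N$ it is at most $\|e^{(0)}\|_A^2$. This proves the theorem. ∎

**Remark 2.** Theorem 2 excludes every estimate $\|e^{(t)}\|_A\le Ch^{-p}q^t\|e^{(0)}\|_A$ for this method with $C$, $p$ and $q<1$ independent of $h$. Since $\operatorname{cond}(A)=O(h^{-2})$, the same is true for the Euclidean residual norm. The derivation of (1.1) in [1] bounds the Rayleigh quotient of $M_v^{1/2}AM_v^{1/2}$ only at the vector $v$ that generated $M_v$. The steepest descent estimate used there requires the condition number of that matrix.

**Remark 3.** The theorem counts outer steps, not arithmetic work. It is a worst-case asymptotic statement with very large $k$ and $1/c$, so it does not conflict with the experiments in [1]. The exponent $1/2$ comes from the spacing of the eigenvalues at the ends of the arcs, and we do not claim that it is optimal.

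### 6.2 Arbitrary span methods

**Theorem 3.** *Consider the two-level Poisson problem with the preconditioner (3.1). There is an absolute constant $c>0$ and, for each $h$, a nonzero initial error with the following property. For every $\varepsilon\in(0,1)$ and every span method,*

$$\|e^{(t)}\|_A\ge\tfrac12\|e^{(0)}\|_A\qquad\text{whenever}\qquad t\le c\,\frac{\log(1/h)}{\log(2/\varepsilon)} .$$

**Proof.** We may assume $t\ge1$, so that $h$ is small when $c$ is small. Only frequencies with $\theta_1=\theta_2$ are used, for which $g^2=\lambda/(8+\lambda)$. Let $Z$ be the set of their eigenvalues in $[1,2]$, and let $\lambda_*=O(h^2)$ be the smallest eigenvalue.

Give $r^{(0)}$ the coordinates $(0,\sigma_\lambda)$, where $\sigma_\lambda=1$ on $Z$, $\sigma_{\lambda_*}=h^{-3/4}$, and $\sigma_\lambda=0$ otherwise. Then

$$\|e^{(0)}\|_A^2=\sum\sigma_\lambda^2/(1-g^2)=(1+o(1))\,h^{-3/2}.$$

Choose an integer $K\le C\log(2/\varepsilon)$ with $2\sqrt{K+1}\,3^{-K}\le\varepsilon$, and put $n=t(K+1)\le Cc\log(1/h)$. The set $Z$ contains $n+1$ points with mutual distances at least $1/(3n)$. Lagrange interpolation at these points, followed by Markov's inequality, gives

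$$\max_{[0,2]}\,(|F|+|F'|)\le C^n\max_Z|F|,\qquad \deg F\le n .\tag{6.3}$$

We claim that, for $j\le t$, every vector of $\mathcal R_j$ has coordinates

$$\sigma_\lambda\,(8+\lambda)^{-j}\,\big(gF_1(\lambda),\,F_2(\lambda)\big),\qquad \deg F_1,\ \deg F_2\le j(K+1).\tag{6.4}$$

We also claim that every combination of $z^{(0)},\dots,z^{(j-1)}$ has this form with $F_2(0)=0$. By (4.2), both claims pass from $j$ to $j+1$ if the inner iteration takes at most $K$ steps.

So let $v$ have the form (6.4). By (6.3), the component of $v_2$ at $\lambda_*$ has modulus at most $C^nh^{1/4}\|v_2\|$. For small $c$ this is at most $3^{-K}\|v_2\|$. The polynomial $(1-2\lambda/3)^K$ then shows that $R_K^{1/2}\le2\cdot3^{-K}\|v_2\|$. By (3.2), the inner iteration stops within $K$ steps. The claims follow by induction.

If $\|e^{(t)}\|_A>\|e^{(0)}\|_A$, there is nothing to prove. Otherwise all coordinates of $u^{(t)}-u^{(0)}$ are $O(h^{-3/4})$. For this vector, (6.3) and $F_2(0)=0$ give

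$$|F_2(\lambda_*)|\,(8+\lambda_*)^{-t}\le C^nh^{5/4}=o(1).$$

The second coordinate of $e^{(t)}$ at $\lambda_*$ is therefore $(1+o(1))h^{-3/4}$. The squared energy norm is at least $1-g^2=1-o(1)$ times the square of this coordinate. Hence $\|e^{(t)}\|_A\ge(1-o(1))\|e^{(0)}\|_A$. ∎

**Remark 4.** For $\varepsilon\le1/2$ the order in Theorem 3 is attained by a span method. Starting from $v=r$, repeat $v\leftarrow v-DM[v]$ a total of $j$ times, where $\varepsilon^j\le h/10$. The sum of the outputs approximates $D^{-1}r$ with relative error at most $1/10$ in the $D$-norm. Adding it to the iterate multiplies $\|r\|_{D^{-1}}$ by at most $\gamma+(1+\gamma)/10<0.9$. Thus the least worst-case number of applications of (3.1) needed to halve the error has the exact order $1+\log(1/h)/\log(1/\varepsilon)$. It stays bounded only if $\varepsilon$ is at most a fixed positive power of $h$.

## 7 The EBE/GCG-VS method

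Now let the coarse mesh be refined $l$ times. Let $A$ be the multilevel hierarchical basis matrix, $D$ its block-diagonal part and $A^{(0)}$ its coarse block. As in [1], the preconditioner applies CG with tolerance $\varepsilon_{11}$ to each fine block. To $A^{(0)}$ it applies CG with the element-by-element preconditioner $B$ of [1, Section 6] and tolerance $\varepsilon_0$. Every inner iteration starts from zero and stops as soon as its Euclidean test is met.

We assume that the elements are numbered colour by colour, with a fixed number of colours, and that elements of one colour have no common vertex. The element factors of one colour then multiply to a block-diagonal matrix, whose blocks have order at most three and come from a fixed finite set. Consequently $cI\le B\le CI$, and $B^{-1}$ couples only nodes that are a bounded number of mesh steps apart. The proof below uses the well-known finite propagation speed of CG; see, for example, [12].

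**Theorem 4.** *Fix $l\ge1$ and $\varepsilon_0,\varepsilon_{11}\in(0,1)$, and assume a multicolour numbering. There is $c>0$ such that, for all small $h$, some nonzero initial error for the Poisson problem gives*

$$\|e^{(t)}\|_A\ge\tfrac12\|e^{(0)}\|_A\qquad\text{for}\quad t\le c\log\log(1/h)$$

*in every span method, and in particular in the EBE/GCG-VS method of [1].*

**Proof.** Let $r^{(0)}$ be the unit vector of a coarse node $O$ nearest to the centre. Measure distances from $O$ in units of $h$. Suppose that a coarse right-hand side $v$ is supported within distance $L\ge2$. Then $(v,\phi_\theta)^2\le4h^2\|v\|_{\ell^1}^2\le Ch^2L^2\|v\|^2$.

Let the constant $\bar\lambda$ bound the spectrum of $B^{-1}A^{(0)}$. For $j\ge2$ put

$$F(\lambda)=\frac{\sin(2j+1)\vartheta}{(2j+1)\sin\vartheta},\qquad \lambda=\bar\lambda\sin^2\vartheta .$$

This polynomial has degree $j$ and satisfies $F(0)=1$ and $F^2\le C/(1+j^2\lambda)$ on $[0,\bar\lambda]$. For the preconditioned inner iteration it follows that

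$$R_j\le C\big(v,(B+j^2A^{(0)})^{-1}v\big)\le C\sum_\theta\frac{(v,\phi_\theta)^2}{1+j^2\lambda_\theta}\le CL^2\,\frac{\log j}{j^2}\,\|v\|^2 .$$

By (3.2), the coarse solve stops within $CL^3$ steps. The fine blocks have bounded condition numbers, so their solves take a bounded number of steps. Each inner step, and each multiplication by $A$ or $D$, enlarges the support by a bounded distance. Hence $z=u^{(t)}-u^{(0)}$ is supported within a distance $L_t$, where $L_0=2$ and $L_{t+1}\le CL_t^3$. Thus $\log L_t\le C\,3^t$.

The number $(r^{(0)},z)$ is the value at $O$ of the finite element function $z$. The discrete Sobolev inequality [15] gives $(r^{(0)},z)^2\le C\log L_t\,\|z\|_A^2$. Testing with an interpolated truncated logarithm gives $\|e^{(0)}\|_A^2\ge c\log(1/h)$. Therefore

$$\|e^{(t)}\|_A^2=\|e^{(0)}\|_A^2-2(r^{(0)},z)+\|z\|_A^2\ge\|e^{(0)}\|_A^2-C\,3^t,$$

and the assertion follows. ∎

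Whether the polynomial bound of Theorem 2 also holds with the element-by-element inner preconditioner is left open.
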